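# Two Refinements of the Optimal Proximity Bound Fail When n = m + 7

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $A\in\mathbb Z^{m\times n}$ have rank $m$, and suppose that $P(A,b)=\{x\in\mathbb R^n_{\ge0}:Ax=b\}$ contains a lattice point. For $n=m+1$, Williams proved that every vertex is within $\ell_\infty$-distance $\Delta(A)/\gcd(A)-1$ of a feasible lattice point. His proof gives two stronger statements. One holds in every norm, and the other improves the bound at vertices whose basis has a small determinant. We show that both fail when $n=m+7$ and $m\ge49$. In particular, for $\gcd(A)=1$ and $\Delta(A)=\Delta\in\{5,8,11,\dots\}$, the factor $1-1/\Delta$ in the first statement, which is sharp for $n=m+1$ and for $m=1$, must be raised to at least $1-1/(\Delta+1)$. The examples come from the 27 lines on a cubic surface. They do not refute the bound $\Delta(A)/\gcd(A)-1$ itself, although some of them attain it.

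**Keywords:** Integer programming, proximity, subdeterminants, integrality gap, lattice $E_7$.

## 1. Introduction

We begin with the notation needed to state the results. Let $A\in\mathbb Z^{m\times n}$ have rank $m<n$, and write $A_I$ for the submatrix with columns indexed by $I$. A *basis* is a set $\gamma$ of $m$ indices with $\det A_\gamma\ne0$. The largest absolute value of the $m\times m$ subdeterminants of $A$ is denoted by $\Delta(A)$, and their greatest common divisor by $\gcd(A)$. For $b\in\mathbb Z^m$, let

$$P=P(A,b)=\{x\in\mathbb R^n_{\ge0}:Ax=b\}.$$

We always assume that $P\cap\mathbb Z^n\neq\emptyset$. A *basis of a vertex* $x^*$ of $P$ is a basis outside which $x^*$ vanishes. The *(maximum) vertex distance* is

$$d(A,b)=\max_{x^*}\ \min_{z\in P\cap\mathbb Z^n}\|x^*-z\|_\infty,$$

where $x^*$ runs over the vertices of $P$. Williams [14] proved the sharp bound

$$d(A,b)\le\frac{\Delta(A)}{\gcd(A)}-1\tag{1}$$

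for $n=m+1$, and called for bounds of this kind under other assumptions.

His argument proves more than (1). For each set $I=\{i_0<\dots<i_m\}$ such that $A_I$ has rank $m$, put

$$r^I=\frac1{\gcd(A)}\sum_{s=0}^m(-1)^s\det\big(A_{I\setminus\{i_s\}}\big)\,e_{i_s}.$$

Following [10, 12], we call the vectors $\pm r^I$ *normalised generators*, and we write $R(A)$ for the set of all of them. They are integral and span $\ker A$. Their convex hull is the unit ball of the norm

$$\|x\|_A=\min\Big\{\sum_{r\in R(A)}w_r:\ x=\sum_{r\in R(A)}w_r\,r,\ \ w_r\ge0\Big\}$$

on $\ker A$. The generators used here need not be sign-compatible with $x$. Every seminorm $\|\cdot\|$ satisfies

$$\|x\|\le\|x\|_A\cdot\max_{r\in R(A)}\|r\|.\tag{2}$$

Suppose that $n=m+1$, and let $\gamma$ be a basis of the vertex $x^*$. Then $P$ lies on a line, and consecutive lattice points of this line differ by a normalised generator $r$. The feasible lattice point $z$ nearest to $x^*$ therefore satisfies $z-x^*=wr$ with $|w|<1$. The nonbasic entry of $z-x^*$ is an integer, and that of $r$ is $\pm\det(A_\gamma)/\gcd(A)$. Hence

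$$\|x^*-z\|_A\le1-\frac{\gcd(A)}{|\det A_\gamma|}.\tag{3}$$

This is the content of formulas (8) and (12) in [14]. It yields two refinements of (1), namely

$$\|x^*-z\|_A\le1-\frac{\gcd(A)}{\Delta(A)}\tag{4}$$

and

$$\|x^*-z\|_\infty\le\Big(1-\frac{\gcd(A)}{|\det A_\gamma|}\Big)\frac{\Delta(A)}{\gcd(A)}.\tag{5}$$

By (2), inequality (4) gives a proximity bound in every norm. Each of (4) and (5) implies (1). We ask whether they remain true, for a suitable $z\in P\cap\mathbb Z^n$, when $n>m+1$.

Let us recall what is known. The argument of Cook et al. [6] gives $\|x^*-z\|_A\le n-m$. For $n-m\ge2$, Celaya et al. [4] lowered this factor to $(4(n-m)+2)/9$, in a form that applies to every linear functional. Aliev et al. [1] obtained an asymptotically tight Euclidean bound in terms of $\sqrt{\det(AA^T)}$. Inequality (1) was proved for $m=1$ in [3]. If the sign constraints on the basic variables are dropped, then (3) follows from Gomory's pigeonhole argument [8]; see also [2].

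The closest work is that of Kuhlmann and Xu [12]. They prove (4) for $m=1$, and remark that (3) can be proved there as well. They lift (4) to a relaxation of the two-row problem and use this to establish (1) for $m=2$. They observe that the lifting works for any $m$, even with generators that are not sign-compatible, and they name the extension of their representation to two rows as the next step. Their lower bounds have $n=m+1$ and attain (4) with equality. To our knowledge, no example violating (4) was previously known.

The following theorem provides such examples.

**Theorem 1.** *Let $k\ge0$, $q\ge1$ and $m\ge49$ be integers, and let $n=m+7$. There exist $A\in\mathbb Z^{m\times n}$, of rank $m$ and with $\gcd(A)=1$, and $b\in\mathbb Z^m$ such that $P(A,b)$ contains exactly one lattice point $z$ and has a vertex $x^*$ with the following properties.*

*(i) $\Delta(A)=\max\{3q,\,3k+2\}$.*

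*(ii) Every basis $\gamma$ of $x^*$ has $|\det A_\gamma|=2k+2$.*

*(iii) For each of the last $m-48$ indices $j$,*
$$\max_{r\in R(A)}|r_j|=3q\qquad\text{and}\qquad x^*_j-z_j=3q\Big(1-\frac1{3k+3}\Big).$$

*(iv) $\displaystyle\|x^*-z\|_A=1-\frac1{3k+3}$.*

We now describe the examples. For $u=(u_0,u_1,\dots,u_6)\in\mathbb R^7$, put $\sigma=u_1+\dots+u_6$. Let $\mathcal L$ consist of the 27 linear forms

$$u_i,\qquad 2u_0-\sigma+u_i\qquad(1\le i\le6),\qquad\qquad u_0-u_i-u_j\qquad(1\le i<j\le6).$$

These are the classes of the 27 lines on a cubic surface [9, Section V.4]. Define

$$t=3u_0-\sigma,\qquad\rho=kt+u_1,$$

and consider the polytope

$$Q=\{u\in\mathbb R^7:\ 0\le\lambda(u)\le1\text{ for all }\lambda\in\mathcal L,\ \ \rho(u)\le3k\}.$$

The form $t$ is a sum of three members of $\mathcal L$:

$$t=u_1+(2u_0-\sigma+u_2)+(u_0-u_1-u_2).$$

Thus $t\ge0$ and $t-u_1\le2$ on $Q$. Adding $\rho\le3k$ to the latter inequality gives

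$$0\le t\le3-\frac1{k+1}\quad\text{on }Q.\tag{6}$$

To pass to standard form, let $B\in\mathbb Z^{n\times7}$ have as its rows, in this order:

- the 27 forms $\lambda\in\mathcal L$, starting with $u_1,\dots,u_6,\,u_0-u_1-u_2$;
- the 27 forms $-\lambda$;
- the form $-\rho$;
- $m-48$ copies of $qt$.

Let $z$ have entries $0$, $1$, $3k$ and $0$ on these four blocks, respectively. The first seven rows of $B$ form a unimodular matrix $U$, so $BU^{-1}=\binom{I_7}{C}$ with $C$ integral. Put

$$A=(-C\ \ I_m),\qquad b=Az.$$

Then $\gcd(A)=1$. The map $u\mapsto z+Bu$ is a bijection from $Q$ to $P(A,b)$ and matches up their lattice points. The vertex in the theorem is $x^*=z+Bu^*$, where

$$u^*=(3,1,1,1,1,1,1)-\frac1{2k+2}\,(3,2,1,1,1,1,1).$$

For instance, take $k=q=1$ and $m=49$. Then $\Delta(A)=5$ and

$$u^*=\Big(\frac94,\frac12,\frac34,\frac34,\frac34,\frac34,\frac34\Big).$$

Every normalised generator has last entry at most $3$ in absolute value. Inequality (4) would therefore give $|x^*_n-z_n|\le\frac45\cdot3=\frac{12}5$, whereas $x^*_n-z_n=t(u^*)=\frac52$.

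The first corollary shows that (4) fails, and that its consequence for each finite $\ell_p$-norm fails too.

**Corollary 1.** *Let $\Delta\in\{5,8,11,\dots\}$, $m\ge49$ and $n=m+7$. There is an instance with $\gcd(A)=1$ and $\Delta(A)=\Delta$ in which a vertex $x^*$ and the only feasible lattice point $z$ satisfy*

$$\|x^*-z\|_A=1-\frac1{\Delta+1}>1-\frac1\Delta.$$

*If $1\le p<\infty$ and $m$ is sufficiently large in terms of $p$ and $\Delta$, then also*

$$\|x^*-z\|_p>\Big(1-\frac1\Delta\Big)\max_{r\in R(A)}\|r\|_p.$$

*Proof.* Apply Theorem 1 with $q=1$ and $3k+2=\Delta$. The first claim is (iv). By (i) and (iii), every $r\in R(A)$ has $\|r\|_p^p\le(m-48)3^p+55\Delta^p$, while

$$\|x^*-z\|_p^p\ge(m-48)\,3^p\Big(1-\frac1{\Delta+1}\Big)^p.$$

The second claim follows on letting $m$ grow. □

In particular, no induction on the number of rows can prove (1) for all $m$ by carrying (4) as its hypothesis. The second corollary shows that (5) fails.

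**Corollary 2.** *Let $\delta\ge2$ be even, let $\Delta\ge3\delta/2$ be a multiple of $3$, and let $m\ge49$ and $n=m+7$. There is an instance with $\gcd(A)=1$ and $\Delta(A)=\Delta$ in which a vertex $x^*$, all of whose bases have $|\det A_\gamma|=\delta$, and the only feasible lattice point $z$ satisfy*

$$d(A,b)=\|x^*-z\|_\infty=\Big(1-\frac2{3\delta}\Big)\Delta>\Big(1-\frac1\delta\Big)\Delta.$$

*If $\Delta=3\delta/2$, then $d(A,b)=\Delta-1$.*

*Proof.* Take $k=\delta/2-1$ and $q=\Delta/3$, so that $q\ge k+1$. On $Q$ we have $0\le\lambda\le1$ and $0\le\rho\le3k$. By (6), we also have $0\le qt\le q(3-\frac1{k+1})$. This last upper bound is at least $3k+2$, so it bounds $\|x-z\|_\infty$ on all of $P$. It equals $(1-\frac2{3\delta})\Delta$, and it is attained at $x^*$ by (iii). □

Theorem 1 also applies to the integer programming gap [11]. For $c\in\mathbb Q^n$, this is

$$\operatorname{Gap}(c,A)=\max_b\Big(\min_{x\in P(A,b)\cap\mathbb Z^n}c^Tx-\min_{x\in P(A,b)}c^Tx\Big),$$

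where $b$ runs over the integer vectors for which the integer program is feasible and bounded. For $n=m+1$, inequalities (2) and (4) give

$$\operatorname{Gap}(c,A)\le\Big(1-\frac{\gcd(A)}{\Delta(A)}\Big)\max_{r\in R(A)}|c^Tr|,$$

which sharpens [14, Corollary 1]. This estimate does not extend to $n=m+7$ either.

**Corollary 3.** *For the matrices of Corollary 1 and $c=-e_n$,*

$$\operatorname{Gap}(c,A)\ge\Big(1-\frac1{\Delta+1}\Big)\max_{r\in R(A)}|c^Tr|.$$

This follows at once from (iii), because $z$ is the only feasible lattice point.

These results have clear limits. The excess over (5) is $\Delta/(3\delta)$, which grows linearly in $\Delta$ for fixed $\delta$, but the excess over (4) is only $1/(\Delta(\Delta+1))$. We do not know the smallest $m$, or the smallest $n-m$, for which either inequality fails. Whether (1) holds for all $m$ and $n$ remains open. So does the weak Hilbert basis conjecture of Henk, Kuhlmann and Weismantel [10], whose strong, sign-compatible version was refuted in [12].

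## 2. Proof of Theorem 1

We first pass to coordinates in which the forms above are symmetric. Let $H=\{y\in\mathbb R^8:y_1+\dots+y_8=0\}$, with its Euclidean length $|\cdot|$. Identify $\mathbb R^7$ with $H$ by

$$y_i=u_i-\frac{u_0}2\quad(1\le i\le6),\qquad y_7=\frac{5u_0}2-\sigma,\qquad y_8=\frac{u_0}2.$$

The inverse map is $u_0=2y_8$, $u_i=y_i+y_8$. Thus $\mathbb Z^7$ becomes

$$\Lambda=H\cap\Big(\mathbb Z^8\cup\big(\mathbb Z+\tfrac12\big)^8\Big),$$

the root lattice $E_7$ [5, Chapter 4]. It contains $H\cap\mathbb Z^8$, which has covolume $\sqrt8$, as a sublattice of index two. Hence $\Lambda$ has covolume $\sqrt2$.

In these coordinates $t=y_7+y_8$, and $\mathcal L$ consists of

$$y_i+y_8,\qquad y_i+y_7\qquad(1\le i\le6),\qquad\qquad-(y_i+y_j)\qquad(1\le i<j\le6).$$

So, up to sign, $\mathcal L\cup\{t\}$ is the set of all 28 forms $y_i+y_j$. We identify each linear form on $H$ with the vector of $H$ that represents it. Then $y_i+y_j$ is $e_i+e_j-\frac14(1,\dots,1)$, which has squared length $3/2$. Two distinct such vectors have inner product $1/2$ if they share an index, and $-1/2$ otherwise.

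Determinants of seven linear forms are always taken in the coordinates $u$. The *cross product* of six linearly independent integral forms $\lambda_1,\dots,\lambda_6$ is the vector $v$ defined by

$$\mu(v)=\det(\mu,\lambda_1,\dots,\lambda_6)\quad\text{for every linear form }\mu.$$

It is a nonzero point of $\Lambda$ at which $\lambda_1,\dots,\lambda_6$ vanish.

The first lemma controls all the subdeterminants. The determinant estimate in its proof is of the kind used by Ehlich [7] for matrices with entries $\pm1$.

**Lemma 1.** *Let $v$ be the cross product of six linearly independent forms in $\mathcal L\cup\{t\}$. Then $|v|^2\le8$. Consequently $|\mu(v)|\le3$ for all $\mu\in\mathcal L\cup\{t\}$, and $|\rho(v)|\le3k+2$ if $k\ge1$.*

*Proof.* The Gram matrix of the six forms is $G/2$, where $G$ is positive definite with diagonal entries $3$ and off-diagonal entries $\pm1$. In the definition of $v$, take $\mu$ to be the unit vector $v/|v|$, which is orthogonal to the six forms. Since $\Lambda$ has covolume $\sqrt2$, this gives

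$$|v|^2=2\det(G/2)=\frac{\det G}{32}.$$

The eigenvalues $s_1,\dots,s_6$ of $G$ lie in $(0,8]$, because each absolute row sum of $G$ is $8$. They satisfy $\sum s_i=18$ and $\sum s_i^2=84$, as do the six numbers $8,2,2,2,2,2$.

Let $\varphi$ be the polynomial of degree at most two with $\varphi(2)=\ln2$, $\varphi'(2)=\frac12$ and $\varphi(8)=\ln8$. By the remainder formula for Hermite interpolation, for each $s\in(0,8]$ there is $\xi>0$ such that

$$\ln s-\varphi(s)=\frac{(s-2)^2(s-8)}{3\xi^3}\le0.$$

Therefore

$$\ln\det G\le\sum_{i=1}^6\varphi(s_i)=\varphi(8)+5\varphi(2)=\ln256,$$

and so $|v|^2\le8$.

For $\mu\in\mathcal L\cup\{t\}$, the Cauchy–Schwarz inequality gives $|\mu(v)|\le\sqrt{12}<4$. The forms $t=y_7+y_8$ and $u_1=y_1+y_8$ share an index, so $t+u_1$ has squared length $4$. Hence $|(t+u_1)(v)|\le\sqrt{32}<6$. These values are integers, so they are at most $3$ and $5$, respectively. For $k\ge1$, writing $\rho=(k-1)t+(t+u_1)$ gives $|\rho(v)|\le3(k-1)+5=3k+2$. □

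We shall use two points of $\Lambda$:

$$g=\tfrac12(-1,-1,-1,-1,-1,-1,3,3),\qquad f=\tfrac12(1,-1,-1,-1,-1,-1,1,3).$$

In the coordinates $u$, they are $(3,1,1,1,1,1,1)$ and $(3,2,1,1,1,1,1)$. Thus $u^*=g-f/(2k+2)$. Every form in $\mathcal L$ takes the value $1$ at $g$, and $t(g)=3$. At $f$ we have $t(f)=u_1(f)=2$, while the ten forms

$$y_i+y_7,\qquad-(y_1+y_i)\qquad(2\le i\le6)\tag{7}$$

vanish and the other sixteen forms in $\mathcal L$ take the value $1$.

The next lemma is a classical fact in another language. The exclusion of $t=1$ in its proof amounts to the absence of ovoids in the generalised quadrangle of order $(2,4)$; see [13].

**Lemma 2.** *The only points of $\Lambda$ at which every $\lambda\in\mathcal L$ lies in $[0,1]$ are $0$ and $g$.*

*Proof.* On $H$, direct summation gives

$$\sum_{\lambda\in\mathcal L}\lambda=9t,\qquad t^2+\sum_{\lambda\in\mathcal L}\lambda^2=\sum_{1\le i<j\le8}(y_i+y_j)^2=6|y|^2.$$

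At a point $y$ as in the statement, each $\lambda$ is $0$ or $1$. Hence $0\le t\le3$ and $t^2+9t=6|y|^2$. Now $|y|^2$ is an integer for every $y\in\Lambda$, so $3$ divides $t$. If $t=0$, then all 27 forms vanish and $y=0$. If $t=3$, then all of them equal $1$ and $y=g$. □

Finally, we need seven cross products of maximal length. Put

$$h_j=g+e_j-e_1\quad(2\le j\le6),\qquad h_7=g+e_7-e_8,\qquad h_8=g+e_8-e_7.$$

**Lemma 3.** *Each of $h_2,\dots,h_8$ is, up to sign, the cross product of six forms in $\mathcal L$. Moreover,*

$$g=\tfrac12(h_7+h_8),\qquad2g-f=\tfrac16(h_2+\dots+h_6)+\tfrac12h_7.\tag{8}$$

*Proof.* The common kernel in $H$ of the forms $y_i+y_8$ with $1\le i\le6$ is the line spanned by $h_7$. Likewise, the forms $y_i+y_7$ with $1\le i\le6$ give the line spanned by $h_8$. For $2\le j\le6$, the six forms

$$y_1+y_7,\qquad y_1+y_8,\qquad-(y_i+y_j)\quad(2\le i\le6,\ i\ne j)$$

give the line spanned by $h_j$.

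Each $h_s$ lies in $\Lambda$ and has squared length $8$. It is primitive, since $t(h_s)=3$ and some form in $\mathcal L$ takes the value $2$ at $h_s$. The corresponding cross product is therefore a nonzero integer multiple of $h_s$, and Lemma 1 forces it to be $\pm h_s$.

The first identity in (8) is clear. Both sides of the second equal $\frac12(-3,-1,-1,-1,-1,-1,5,3)$. □

*Proof of Theorem 1.* Since $\rho(g)=3k+1$, Lemma 2 shows that $0$ is the only lattice point of $Q$. Hence $z$ is the only lattice point of $P$.

Let $\gamma$ be a set of $m$ indices. Then $|\det A_\gamma|$ equals the absolute determinant of the seven rows of $B$ with indices outside $\gamma$, because both are the absolute value of the same minor of $C$. It follows that

$$R(A)=\{\pm Bv:\ v\text{ is the cross product of six linearly independent rows of }B\}.\tag{9}$$

Indeed, let $v$ come from the six rows outside an index set $I$. Then $Bv$ and $r^I$ span the same line, namely the set of kernel vectors supported on $I$, and their entries have the same absolute values.

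*Part (i).* Consider seven linearly independent rows of $B$.

Suppose first that one of them is $qt$. If $-\rho$ also occurs, a row operation replaces it by $-u_1$. The absolute determinant is thus $q$ times that of seven forms in $\mathcal L\cup\{t\}$. By Lemma 1, it is at most $3q$.

Suppose next that none of them is $qt$. Up to sign, six of the rows lie in $\mathcal L$, and the seventh lies in $\mathcal L$ or equals $\rho$. By Lemma 1, the absolute determinant is at most $3k+2$ if $k\ge1$. If $k=0$, then $\rho=u_1\in\mathcal L$, and the absolute determinant is at most $3\le3q$.

Both $3q$ and $3k+2$ occur, by Lemma 3, since $qt(h_8)=3q$ and $\rho(h_8)=3k+2$. This proves (i).

*Part (ii).* For $\lambda\in\mathcal L$, we have

$$\lambda(u^*)=1-\frac{\lambda(f)}{2k+2}\in[0,1].$$

Also $\rho(f)=2k+2$, so that

$$\rho(u^*)=3k,\qquad t(u^*)=3-\frac1{k+1}>0.\tag{10}$$

Thus $u^*\in Q$. The constraints that are tight at $u^*$ are $\rho\le3k$ and the upper bounds on the ten forms (7). When $k=0$, the constraint $u_1\ge0$ is tight as well, and in that case $u_1=\rho$.

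The common kernel of the forms (7) is the line spanned by $f$, and $\rho(f)\ne0$. Hence $u^*$ is a vertex of $Q$, and $x^*$ is a vertex of $P$.

For any basis $\gamma$ of $x^*$, the rows of $B$ outside $\gamma$ are, up to sign, $\rho$ and six linearly independent forms from (7). The cross product of these six forms is a nonzero integer multiple of the primitive vector $f$. Since $|f|^2=4$, Lemma 1 forces it to be $\pm f$. Therefore $|\det A_\gamma|=\rho(f)=2k+2$.

*Part (iii).* Let $j$ be one of the last $m-48$ indices. By (9), each $r_j$ is, up to sign, the determinant of seven rows of $B$, one of which is $qt$. The first case of part (i) gives $|r_j|\le3q$, and equality holds for $r=Bh_8$. By (10),

$$x^*_j-z_j=qt(u^*)=3q\Big(1-\frac1{3k+3}\Big).$$

*Part (iv).* Applying (2) to the seminorm $x\mapsto|x_n|$ and using (iii) gives

$$\|x^*-z\|_A\ge1-\frac1{3k+3}.$$

For the reverse inequality, write

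$$u^*=\frac k{k+1}\,g+\frac1{2k+2}\,(2g-f).$$

By Lemma 3 and (9), the vectors $Bh_2,\dots,Bh_8$ are normalised generators. The identities (8) then give $\|Bg\|_A\le1$ and $\|B(2g-f)\|_A\le\frac43$. Hence

$$\|x^*-z\|_A=\|Bu^*\|_A\le\frac k{k+1}+\frac2{3(k+1)}=1-\frac1{3k+3},$$

which completes the proof of Theorem 1. □
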